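# Base Two Is Optimal under SETH for Clutter Removal by a Disc Robot among Static Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobile robot must carry $n$ objects out of a room, one at a time, while traveling as little as possible. Tang and Yu proved this problem NP-hard and solved it by a dynamic program with $O(n2^n)$ steps. We show that the base $2$ cannot be lowered. Under the Strong Exponential Time Hypothesis (SETH), no algorithm finds an optimal removal sequence in time $(2-\varepsilon)^nN^{O(1)}$, where $N$ is the number of cells in a grid map of the room. This holds for a disc robot, a single exit, and objects that are disjoint translates of one long rectangle. It also holds for a point robot and disjoint non-convex objects. The scenes contain static obstacles, each object is grasped at one designated handle, and only the robot base is checked for collisions. The proof encodes a sparse formula with $v$ variables, whose structure need not be planar, in a planar scene with $(1+\gamma)v$ objects, for any fixed $\gamma>0$.

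## 1 Introduction

We ask how much faster the clutter removal problem (CRP) of Tang and Yu [14] can be solved exactly. In CRP, a robot fetches objects one by one through an exit. Each removal may open shorter routes to the remaining objects, so the order matters. The cost of a removal depends only on the set of objects already gone. Tang and Yu used this fact to replace a search over $n!$ sequences by a dynamic program over $2^n$ subsets.

There is good reason to hope for more when the objects do not overlap and the robot is a disc. The configuration space is then a planar region, and many planar problems can be solved in time exponential in only $\sqrt n$ [10]. For example, a shortest tour through $n$ terminals of a planar graph can be found in time $2^{O(\sqrt n\log n)}$ times a polynomial in the size of the graph [11]. We show that, under SETH, planar CRP among static obstacles does not even admit time $1.999^n$ times a polynomial in the size of the map. This is a worst-case statement about optimal and almost optimal sequences. It does not conflict with the good performance of greedy methods on random clutter reported in [14].

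The closest earlier result is the NP-hardness theorem of [14], later extended to several robots [13]. Its reduction uses non-convex objects and needs no static obstacles. It starts from a planar satisfiability problem, which is solvable in time $2^{O(\sqrt n)}$, so it cannot give an exponent beyond order $\sqrt n$. Related work on removable obstacles optimizes a single path, with a length objective [2] or without one [6].

Few planar problems are known to resist a square-root speedup. Marx, Pilipczuk and Pilipczuk [11] proved that planar Steiner tree with $n$ terminals has no $2^{o(n)}N^{O(1)}$ algorithm under the Exponential Time Hypothesis (ETH). Biedl et al. [3] transferred this bound to a geometric enclosure problem. These results do not determine the base of the exponential. Tight bases under SETH are known for non-geometric problems such as hitting set [4].

Our construction draws on several earlier ideas. As in [11], many bits pass through a gadget that adds little to the parameter. Weighted planar grids in which crossing shortest paths keep their courses appear in Gavoille et al. [7] and in Abboud and Dahlgaard [1]. The latter also cancel an unwanted dominant term with a mirrored copy of the grid, and we use a cancellation of a similar kind. The timing of our auxiliary objects rests on the exchange argument for weighted completion times [12].

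This work makes two contributions. The first is an unconditional polynomial-time reduction from bounded-occurrence Max-$k$-SAT with $v$ variables to planar CRP with $(1+\gamma)v$ objects (Theorem 1). The second is the resulting lower bound: base $2$ is optimal under SETH, and time $2^{o(n)}N^{O(1)}$ is impossible under ETH (Theorem 2). The bounds extend to a point robot with non-convex objects and to approximation schemes with polynomial dependence on the accuracy.

Section 2 fixes the model. Section 3 passes from scenes to plane graphs and organizes the input formula. Section 4 builds a planar network whose distances evaluate the formula. Section 5 controls the removal order and proves the theorems, and Section 6 concludes. The Appendix turns plane graphs into scenes.

## 2 The Clutter Removal Problem on a Grid Map

A *scene* consists of a rectangular workspace $\mathcal W$ with $N$ unit cells, static obstacles, one exit on $\partial\mathcal W$, and $n$ pairwise disjoint connected objects. Obstacles and objects are unions of cells. As in the hardness proofs of [14], objects are grasped at *handles*. Here each object has one handle, a point on its boundary.

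The robot is an omnidirectional disc of radius $1$. It can grasp an object when its center is within distance $2$ of the handle. As in the motion planner of [14], paths are planned for the base, and a lifted object causes no collisions. Every trip starts and ends at a fixed point of the exit.

Let $d_S(o)$ be the length of a shortest path from the exit to a grasping position for $o$ when the objects in $S$ are absent. In a removal sequence, let $S_o$ be the set of objects that precede $o$. The *cost* of the sequence is

$$\sum_o\big(d_{S_o}(o)+d_{S_o\cup\{o\}}(o)\big),\tag{1}$$

which counts the way in and the way out. The sequence is *feasible* if its cost is finite. The distances can be approximated in polynomial time with a tangent visibility graph. Hence the dynamic program of [14] finds a sequence within additive error $1$ of the optimum in time $2^nN^{O(1)}$. Our lower bound allows the same error, so it does not rely on the difficulty of comparing real numbers.

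ETH states that for some $c>1$, 3-SAT on $v$ variables has no $O(c^v)$ algorithm. SETH states that for every $c<2$ there is a $k$ such that $k$-SAT has no $O(c^v)$ algorithm [8, 9]. We use the following standard tool.

**Sparsification lemma [8, 9].** *For all $k$ and $\gamma>0$ there is a constant $C$ with the following property. In time $2^{\gamma v}v^{O(1)}$, any $k$-CNF formula on $v$ variables can be written as a disjunction of at most $2^{\gamma v}$ $k$-CNF formulas on the same variables, in each of which every variable occurs in at most $C$ clauses.*

## 3 Preliminary Reductions

### 3.1 From Scenes to Plane Graphs

A *barred graph* is a connected plane graph $G$ with rational edge lengths in $[1,L]$, an exit vertex on the outer face, and $n$ pairwise disjoint *bars*. Parallel edges are allowed. A bar is a simple curve that starts at a vertex, called its handle. It crosses some edges, each at most once, and otherwise avoids $G$.

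An edge is *open* when all bars crossing it have been removed. Now $d_S(o)$ is the distance from the exit to the handle of $o$ along open edges, and costs are again given by (1).

**Lemma 1.** *Given a barred graph with a feasible sequence and a number $0<\omega<1$, one can build a scene with one object per bar in time polynomial in $|G|$, $L$ and $1/\omega$. The objects are translates of one rectangle of width $1$, with the handle at its upper end. Any sequence whose cost is within $1$ of optimal in the scene is within $\omega$ of optimal in the graph.*

The proof is in the Appendix. Edges become corridors, and bars lie in slits too narrow for the robot.

### 3.2 Probes and Epochs

Fix $k$, $C$ and $\gamma>0$. Let $\varphi$ be a $k$-CNF formula with $v$ variables and no empty clause, in which each variable occurs in at most $C$ clauses. We assume that $v$ is large.

Each variable will be one bar, which leaves only $\gamma v$ bars for everything else. A single trip must therefore test many clauses, and a single auxiliary bar must serve many trips. We first arrange the clauses to make this possible.

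Let $B$ be a constant power of two and put $R=1+\log_2B$. Choose $B$ so large that

$$B\ge 2kC\qquad\text{and}\qquad 3RkC/B\le\gamma/3 .$$

Define $R$ *sign vectors* in $\{\pm1\}^B$. One is the all-plus vector. For each of the $\log_2B$ binary digits there is another, whose $i$-th entry is $-1$ exactly when that digit of $i-1$ is $1$. For any $l\ne i$, the product $s_ls_i$ takes both values as $s$ ranges over the sign vectors.

We distribute the variables among $B$ *columns*. A column is an ordered list of *slots*. Each variable occupies exactly one slot, and the other slots are *blank*. We use three further terms.

- A *group* is a set of at most $B$ clauses together with one slot in each column. These slots must contain all variables of the clauses.
- A *probe* is a pair consisting of a group and a sign vector. Each group gives $R$ probes.
- An *epoch* is a nonempty list of probes whose slot positions strictly increase in every column.

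**Lemma 2.** *In polynomial time one can find columns of length $O(v)$, a partition of the clauses into groups, and a partition of the resulting $P$ probes into $E-1$ epochs, such that $P+1+BE+B\le\gamma v$.*

*Proof.* Greedily color the variables with $kC$ colors so that variables sharing a clause get different colors. Cut the color classes into pieces of size at most $w=\lceil 2v/B\rceil$. This gives at most $B/2+kC\le B$ columns. Add empty columns to reach $B$.

A clause shares a column with fewer than $kCw$ other clauses. Greedy coloring thus splits the clauses into at most $kCw$ sets, in each of which no two clauses meet the same column. Turn each set into a group by giving it a fresh blank in every column it misses. Then $P\le RkCw\le\gamma v/3$, and each slot belongs to at most $CR$ probes.

It remains to order the slots. Give them independent uniform labels in $\{1,\dots,q\}$, where $q=B^2$. The *type* of a probe is the vector of labels of its slots. Let $c_y$ be the number of probes of type $y$. Two probes with no common slot have the same type with probability $q^{-B}$. A probe shares a slot with at most $BCR$ probes, itself included. Therefore

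$$\mathbb E\sum_y\big(c_y-Pq^{-B}\big)^2=\mathbb E\sum_yc_y^2-P^2q^{-B}\le PBCR .$$

A pair of probes involves at most $2B$ labels. So the method of conditional expectations finds, in polynomial time, a labeling that meets this bound. For this labeling every $c_y$ is at most $Pq^{-B}+O(\sqrt v)$. Sort each column by label.

The types split into at most $Bq^{B-1}$ diagonals $y,y+\mathbf 1,y+2\cdot\mathbf 1,\dots$, where $\mathbf 1$ is the all-ones vector. Probes of distinct types on one diagonal form an epoch. Each diagonal can therefore be partitioned into at most $\max_yc_y$ epochs, and $E-1\le BP/q+O(\sqrt v)$. Hence $P+1+BE+B\le 2P+O(\sqrt v)\le\gamma v$. ∎

Finally, append a fresh blank to each column. The *blank probe* uses these slots, has no clauses, and has the all-plus sign vector. It forms epoch $E$ by itself. We write $e(p)$ for the epoch number of a probe $p$.

## 4 Evaluating a Formula with Planar Shortest Paths

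A variable $x$ has value $z_x=1$ while its bar is present and $z_x=0$ once it is removed. Blanks have value $0$. Each probe will correspond to a shortest path that visits its $B$ slots from left to right. A present bar deflects the path, and small differences in height record all earlier deflections.

We first assign *base tolls* to edges. These may be negative, and Section 5 converts them into positive lengths.

### 4.1 The Memory Offsets

Define the constants

$$\theta_0=1,\qquad \theta_{d+1}=\Big(\frac{\theta_d}{20R}\Big)^2,\qquad \eta=\frac{\theta_B}{B}.$$

For a sign vector $s$ and $l<i$, let

$$J_{li}(s)=\frac{\theta_{i-l}}{\#\{\text{sign vectors }s' : s'_ls'_i=s_ls_i\}} .$$

Both signs of $s_ls_i$ occur, so

$$\sum_sJ_{li}(s)\,s_ls_i=\theta_{i-l}-\theta_{i-l}=0.\tag{2}$$

Consider a probe with sign vector $s$. For $1\le i\le B$, $\pi\in\{\pm1\}^{i-1}$ and $\zeta\in\{\pm1\}$, define its *offsets*

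$$a(\pi)=\sum_{l<i}J_{li}(s)\,\pi_l,\qquad b(\pi,\zeta)=\zeta+\frac{a(\pi)}4 .$$

Thus $a$ is defined on strings of length $0,\dots,B-1$, and $b$ on strings of length $1,\dots,B$. We have $|a|\le1$ and $|b|\le2$.

**Lemma 3.** *Let $\sigma\neq\sigma'$ be strings of length $i$, and let $l$ be the last position in which they differ. Then*

$$\big(b(\sigma)-b(\sigma')\big)^2\ge25\,\theta_{i+1-l}\qquad\text{and, if }i<B,\qquad|a(\sigma)-a(\sigma')|\le4\,\theta_{i+1-l}.$$

*Both differences have the sign of $\sigma_l-\sigma'_l$.*

*Proof.* Put $d=i+1-l$. Position $l$ contributes between $2\theta_d/R$ and $2\theta_d$, in absolute value, to $a(\sigma)-a(\sigma')$. The earlier positions together contribute at most $4\theta_{d+1}\le\theta_d/R$. So the difference has the stated sign, and its absolute value lies in $[\theta_d/R,\,4\theta_d]$.

If $l<i$, apply this to the prefixes of length $i-1$. It gives the sign of $b(\sigma)-b(\sigma')$ and the bound $|b(\sigma)-b(\sigma')|\ge\theta_{i-l}/(4R)$. If $l=i$, both follow from $|a|\le1$. Squaring completes the proof. ∎

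### 4.2 The Stage Gadget

The network has a *root* at the origin, followed by $B$ *stages*, one for each column. We call the horizontal coordinate of a point its *level*. Stage $i$ lies between levels $4i-4$ and $4i$. Figure 1 shows a stage, including parts that are added in Section 5.

```
 service line --+--------------------------------------------------
                 \___._._.  door handles
                     | | |
  epoch 3  o---------|-|-|--o         *=======+         o  epoch 1
  epoch 2  o---------|-|----o   all   +=======+   all   o  epoch 2
  epoch 1  o---------|------o  pairs  +=======+  pairs  o  epoch 3
                                      |       |
 service line ------------------------+-------+--------------------
               gates     in-ports      tracks       out-ports
```

**Fig. 1.** An even-numbered stage with three epochs. Each circle stands for many ports. The three vertical strokes across the gates are doors. The lock, which starts at the star, and the variable bars are not drawn.

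Let $m$ be the largest column length, and put $K=20B$ and $Y=K(2m+2)$. Slot $j$ has two *clusters*: cluster $2j$ with sign $-1$, and cluster $2j+1$ with sign $+1$. In column $i$, a probe $p$ with sign vector $s$ uses the cluster $\kappa_i(p)$ of its slot that has sign $s_i$.

Let $U\subset[-3,3]$ be the set of all sums of an $a$-offset and a $b$-offset, over all sign vectors. This set has constant size.

**Tracks.** For each cluster $\kappa$ of column $i$, each $\zeta\in\{\pm1\}$ and each $u\in U$, a horizontal edge called a *track* runs from level $4i-2$ to level $4i-1$. Its height is $K\kappa+\xi$, where $\xi=\zeta+u/4$. It is a *bypass* track if $\zeta$ is the sign of the cluster, and a *direct* track otherwise. Its toll is

$$\tfrac14u^2-2\xi^2+12\cdot[\text{bypass}],$$

where brackets denote an indicator. The direct tracks of the two clusters of a slot are consecutive in height. The bar of the variable in that slot will cross exactly these tracks.

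**Ports.** For a probe $p$, put $t=(-1)^ie(p)Y$ and $\kappa=\kappa_i(p)$. Stage $i$ has the following vertices, where $a=a(\pi)$ and $b=b(\sigma)$.

| Vertex | Level | Height | Toll |
|---|---|---|---|
| in-port $(p,\pi)$, $\pi\in\{\pm1\}^{i-1}$ | $4i-3$ | $t+K\kappa+a$ | $1-\frac{11}{16}a^2-t^2-2t(K\kappa+a)$ |
| out-port $(p,\sigma)$, $\sigma\in\{\pm1\}^{i}$ | $4i$ | $-t+K\kappa+b$ | $\frac14b^2-t^2+2t(K\kappa+b)$ |

Join every in-port to the left end of every track by a straight segment. Likewise join the right end of every track to every out-port. Make all crossing points vertices. The toll of each resulting edge is its squared slope times its horizontal extent.

**Gates.** An edge called a *gate* joins out-port $(p,\pi)$ of stage $i-1$ to in-port $(p,\pi)$ of stage $i$. We say that it belongs to stage $i$ and to epoch $e(p)$. The gates of stage $1$ start at the root.

Gates do not cross. At both ends they are ordered first by $(-1)^ie(p)$, then by the position of $p$ in its epoch, and then by the order on strings given by Lemma 3.

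**Terminals.** Each probe $p$ has a *terminal* at level $4B+1$, joined to its out-ports $(p,\sigma)$ in stage $B$. These ports are consecutive, so no crossings are needed. The edge from $(p,\sigma)$ has toll $\eta$ times the number of clauses of $p$ that are violated when its $i$-th slot has value $(1+s_i\sigma_i)/2$ for each $i$.

Every port lies on exactly one gate or terminal edge, and the port's toll is added to that edge.

### 4.3 The Value of a Probe

A *ray* is a path in this network that starts at the root and always moves to the right. Ports and tracks are separated by strips of width $1$. By the Cauchy–Schwarz inequality, crossing such a strip costs at least the square of the change in height. The straight segment attains this bound, so turning at a crossing never helps.

Suppose a ray crosses a stage along straight segments, using two ports of the same epoch. Let its in-port, track and out-port have clusters $\kappa'$, $\kappa$ and $\kappa''$. All terms involving $t$ cancel, and the toll for the stage, ports included, is

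$$\big(K(\kappa-\kappa')+\xi-a\big)^2+\big(K(\kappa-\kappa'')+\xi-b\big)^2+1-\tfrac{11}{16}a^2+\tfrac14b^2+\tfrac14u^2-2\xi^2+12[\text{bypass}].\tag{3}$$

This cancellation is what lets all epochs share the same tracks. If $\kappa'=\kappa=\kappa''$, expanding (3) gives

$$\tfrac14(u-a-b)^2+\big(b-\zeta-\tfrac a4\big)^2-\tfrac52\zeta a+12[\text{bypass}].\tag{4}$$

The best choice of $u$ is $a+b$. The part of (4) that depends on $\zeta$, apart from the bypass charge, is $-2\zeta(a+b)$. Changing $\zeta$ changes this part by at most $12$. So a direct track is optimal whenever the direct tracks are open.

Consequently, in a cluster of sign $s_i$ whose slot has value $z_i$, we may take

$$\zeta=\zeta_i:=s_i(2z_i-1).$$

We write $\zeta_{<i}$ and $\zeta_{\le i}$ for the prefixes of $(\zeta_1,\dots,\zeta_B)$.

**Lemma 4.** *Fix an assignment and a probe $p$ whose slots have values $z_1,\dots,z_B$. Consider rays that use only open tracks and gates of epoch $e(p)$. The least base toll of such a ray up to and including out-port $(p,\sigma)$ of stage $i$ is*

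$$F_i(\sigma)=\sum_{j\le i}\Big(12z_j-\tfrac52\zeta_j\,a(\zeta_{<j})\Big)+\big(b(\sigma)-b(\zeta_{\le i})\big)^2.\tag{5}$$

*Proof.* First consider rays that use only the ports and clusters of $p$. For $i=1$, (5) follows from (4). For $i>1$,

$$F_i(\sigma)=12z_i+\min_\pi\big(F_{i-1}(\pi)+g(a(\pi))\big),\qquad g(a)=\big(b(\sigma)-\zeta_i-\tfrac a4\big)^2-\tfrac52\zeta_ia .$$

On $[-1,1]$ we have $|g'|<5$. Let $\pi\ne\zeta_{<i}$, and let $l$ be the last position in which they differ. By induction and Lemma 3, choosing $\pi$ instead of $\zeta_{<i}$ raises $F_{i-1}$ by at least $25\theta_{i-l}$. It lowers $g$ by at most $20\theta_{i-l}$. The minimum is therefore attained at $\pi=\zeta_{<i}$. Since $\zeta_i+a(\zeta_{<i})/4=b(\zeta_{\le i})$, this gives (5). The value is at most $15B+16\le31B$.

Distinct probes of an epoch use distinct clusters in each column, and gates preserve the probe. So every other ray under consideration has a stage in which $\kappa',\kappa,\kappa''$ are not all equal. By (3), that stage costs at least $(K-4)^2-7$, and every stage costs at least $-7$. The total is at least $(20B-4)^2-7B>31B$. ∎

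Let $\Phi_p(z)$ be the least base toll of such a ray to the terminal of $p$. Let $\operatorname{viol}(z)$ be the number of clauses of $\varphi$ violated by $z$. Let $\mu_x$ be $12$ times the number of probes that use the slot of $x$.

**Lemma 5.** *Up to an additive term that does not depend on $z$,*

$$\sum_p\Phi_p(z)=\sum_x\mu_xz_x+R\eta\operatorname{viol}(z).$$

*Proof.* By Lemmas 3 and 4, leaving stage $B$ through a port with $\sigma\ne\zeta_{\le B}$ costs at least $25\theta_B$ extra. It saves at most $\eta B=\theta_B$ in clause tolls. Hence

$$\Phi_p(z)=12\sum_iz_i-\frac52\sum_{l<i}J_{li}(s)\,s_ls_i\,(2z_l-1)(2z_i-1)+\eta\cdot\#\{\text{clauses of }p\text{ violated by }z\}.$$

Sum this over the $R$ probes of a group. The quadratic terms vanish by (2). Now sum over the groups, and note that the blank probe contributes a constant. ∎

## 5 Exponential Hardness of Optimal Clutter Removal

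Two things remain to be enforced. Each terminal must be visited through the gates of its own epoch, and all these visits must see the same assignment.

### 5.1 The Control Gadgets

Add two *service lines* of toll $0$. They run to the right from the root, one above the network and one below it. The *near side* of stage $i$ is the top if $i$ is even and the bottom if $i$ is odd. Gates of later epochs lie closer to the near side. The opposite side is the *far side*. The numbers $\delta$, $V$ and $\lambda_x$ used below are chosen in Section 5.2.

**Doors.** For $1\le e\le E$, door $(i,e)$ is a vertical bar that comes from the near side of stage $i$. It crosses exactly those gates of the stage whose epoch is at least $e$. Thus a gate of epoch $e$ is open exactly when doors $(i,1),\dots,(i,e)$ are gone.

The handles of these $E$ doors lie on a dead-end path of toll $0$, which branches to the right from the near service line. Every gate of epoch $e$ receives the additional toll

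$$D(e)=\delta(E+1-e)^2 ,$$

so later gates are cheaper.

**Rails.** In each stage, join consecutive left ends of tracks by vertical edges of toll $V$. These edges form the *left rail*. Form the *right rail* in the same way. Connect each rail to the far service line by a vertical *feeder* edge. The right feeder has toll $V$. The left feeder has toll $(M+1)V$, where $M$ is the largest number of tracks in a stage.

**Variable bars.** The handle of a variable $x$ is the right end of the bypass track just above its direct tracks. The bar descends across the direct tracks into the face just below them. Inside this face, draw a parallel copy of the left-rail edge. The bar crosses the copy and ends between the two parallel edges.

The copy has toll $V$, and the toll of the original edge is raised to $V+\lambda_x$. We count both edges as vertical. Traveling along the left rail thus costs $\lambda_x$ more while $x$ is present.

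**Locks.** Lock $i$ is a bar whose handle is the near end of the left rail of stage $i$. It runs back outside the network and passes between the service line and the dead-end path of that stage. It then crosses the first edge of the dead-end path, before any door handle. The *lock of a variable* is the lock of its stage.

**Targets and the clock.** Each probe $p$ has a *target* bar, also denoted $p$, that extends to the right from its terminal. The *clock* is a path of unit-length edges. It starts at the exit, passes upward across all targets with one edge for each, and returns over the top of the construction to the root. The edge crossed by $p$ has a parallel edge around the tip of $p$, of length $1+W_p$, where

$$W_p=2\delta\,(E+1-e(p)).$$

Every trip passes through the clock, so it pays $W_p$ in each direction as long as $p$ is present.

The graph is plane and the bars are disjoint. There are $v+BE+B+P+1$ bars, which is at most $(1+\gamma)v$ by Lemma 2.

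### 5.2 Lengths and Delays

Let $\Delta$ be the sum of the absolute values of all base tolls. Define, in this order,

$$\Theta=(P+1+2v)\Delta+\sum_x\mu_x,\qquad\delta=2\Theta+1,\qquad W=\sum_pW_p,$$

$$A_p=B\big(W_p\,(e(p)+1)+D(e(p))\big),\qquad V=\max_pA_p+vW+\delta .$$

In particular, $\delta>2\Delta$ and $V\ge BD(1)+\delta$.

For a variable $x$ in column $i$, define an early price $\alpha_x$ and a late price $\beta_x$.

- The price $\alpha_x$ is the toll of the route to its handle along the far service line, the right feeder and the right rail. It satisfies $V\le\alpha_x\le MV$.
- The price $\beta_x$ is the least toll of a ray to its handle that uses only open tracks and gates of epoch $E$. It satisfies $|\beta_x-iD(E)|\le\Delta$.

The late price does not depend on which variables are present. Indeed, formula (5) for the blank probe does not depend on them, and the last track of the ray is a bypass track, which is never blocked. Set

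$$\lambda_x=\alpha_x+W-\beta_x-\mu_x.\tag{6}$$

This is positive because $V\ge BD(E)+\delta$ and $\delta>\Delta+\mu_x$.

Finally, let $\Lambda$ be the sum of the absolute values of all tolls. Let $w_0$ be the least positive horizontal extent of an edge outside the clock, and put $H=2\Lambda/w_0$. Each edge outside the clock gets the length

$$H\cdot(\text{horizontal extent})+\text{toll}.$$

All lengths are at least $1$.

The construction has polynomial size. A stage has $O(v)$ ports and tracks. Their heights have absolute value $O(v^2)$ and a common constant denominator. Crossing levels therefore have denominators $O(v^2)$, so $w_0=\Omega(v^{-4})$. It follows that all tolls and lengths are polynomially bounded.

The *delay* of a path from the root is its length minus $H$ times the level of its endpoint. For a path that never moves left, the delay equals the toll. A simple path that moves left has delay at least $2Hw_0-\Lambda=3\Lambda$. This exceeds $V$, and it exceeds the delay of every simple path that never moves left.

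Let $\operatorname{del}_S(o)$ be the least delay of an open path to the handle of $o$ when $S$ has been removed. The clock meets the rest of the graph only at the root. Hence

$$d_S(o)=c_o+\sum_{\text{targets }p\notin S}W_p+\operatorname{del}_S(o),\tag{7}$$

where $c_o$ does not depend on $S$.

**Lemma 6.** *For a set $S$ of removed bars, let $e_i\ge0$ be the largest $e$ such that doors $(i,1),\dots,(i,e)$ all belong to $S$. Let $z_x=[x\notin S]$.*

*(a) A door of stage $i$ has delay $0$ if lock $i$ is in $S$. Otherwise it is unreachable.*

*(b) If $e_i=0$, each variable $x$ of column $i$ has delay $\alpha_x$. The delay of lock $i$ is then a constant plus the sum of $\lambda_xz_x$ over that column.*

*(c) Every variable $x$ has delay at least $\beta_x-2\Delta$. If all $e_i$ equal $E$, its delay is $\beta_x$.*

*(d) A target $p$ has delay at least $V-\Delta$ if some $e_i$ is $0$, and at least $\sum_iD(e_i)-\Delta$ otherwise. If all $e_i$ equal $e(p)$, its delay is $BD(e(p))+\Phi_p(z)$.*

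*Proof.* By the preceding discussion, we need only consider simple paths that never move left. If such a path uses a vertical edge, its delay is at least $V-\Delta>BD(1)+\Delta$. This is positive and exceeds the toll of every ray. If it reaches a track or a terminal without using a vertical edge, it is a ray.

Part (a) follows, because the service line and the dead-end path have toll $0$.

In (b), all gates of stage $i$ are closed, so the path enters the stage through a feeder. To reach the lock it must use the left feeder and the entire left rail. To reach a variable, the left feeder costs at least $(M+1)V-\Delta>\alpha_x$, so the right feeder is best.

The lower bounds in (c) and (d) hold because $D$ is decreasing, open gates of stage $i$ have epoch at most $e_i$, and base tolls total at most $\Delta$ in absolute value. If all $e_i$ equal $e$, an earlier gate costs at least $D(e-1)-D(e)\ge3\delta>2\Delta$ extra. A best ray therefore uses only epoch $e$. The equalities now follow from the definitions of $\beta_x$ and $\Phi_p$. ∎

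### 5.3 Reducing Max-$k$-SAT to Optimal Clutter Removal

In a feasible sequence, call a target $p$ *punctual* if the doors preceding it are exactly the doors $(i,e)$ with $e\le e(p)$. Call the sequence *regular* if every target is punctual and every variable either precedes its lock or follows all targets. A regular sequence *encodes* the assignment in which $z_x=1$ exactly when $x$ follows all targets.

Every assignment $z$ is encoded by a regular sequence:

1. Remove the variables with $z_x=0$.
2. Remove the locks.
3. For $e=1,\dots,E$, remove the doors $(1,e),\dots,(B,e)$ and then the targets of epoch $e$.
4. Remove the remaining variables.

This sequence is feasible by Lemma 6.

**Lemma 7.** *There is a number $c_0$ such that every regular sequence encoding $z$ costs $c_0+2R\eta\operatorname{viol}(z)$. Every feasible sequence that is not regular costs at least $2$ more than every regular one.*

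*Proof.* Fix a feasible sequence. Let $\operatorname{del}(o)$ be the average of the delays of $o$ on the way in and on the way out. The statements of Lemma 6 about $o$ do not depend on whether $o$ itself is in $S$, so they apply to this average. By (1) and (7), half the cost equals a constant plus

$$\sum_pW_p\,|S_p|+\sum_o\operatorname{del}(o).$$

By Lemma 6(a), doors have delay $0$, and lock $i$ is removed while $e_i=0$. Lemma 6(b) then gives the delay of each lock. We can thus rewrite half the cost, up to a constant, as $Q+\sum_pf(p)+\sum_xf(x)$, where

$$\begin{aligned}
Q&=\sum_pW_p\cdot\#\{\text{targets before }p\},\\
f(p)&=W_p\cdot\#\{\text{locks and doors before }p\}+\operatorname{del}(p),\\
f(x)&=\operatorname{del}(x)+\sum_{p\text{ after }x}W_p+\lambda_x\,[x\text{ follows its lock}].
\end{aligned}$$

*The term $Q$.* Each pair of targets contributes the weight of the later one. So $Q$ takes its minimum $Q_0$ whenever the targets appear in order of epoch. This is the case when all targets are punctual.

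*The target terms.* Consider the numbers $e_i$ at the time $p$ is removed. Call $p$ *premature* if one of them is $0$. Otherwise all $B$ locks precede $p$. We have the identity

$$W_p\,e+D(e)=W_p\,e(p)+D(e(p))+\delta\,(e-e(p))^2 .$$

Moreover, any removed door beyond the first $e_i$ of stage $i$ adds $W_p\ge2\delta$ to $f(p)$. Lemma 6(d) therefore gives

$$f(p)\ \begin{cases}
=A_p+\Phi_p\ge A_p-\Delta&\text{if }p\text{ is punctual},\\
\ge A_p+vW+\delta-\Delta&\text{if }p\text{ is premature},\\
\ge A_p+\delta-\Delta&\text{otherwise}.
\end{cases}\tag{8}$$

Here $\Phi_p$ is evaluated at the values that the variables have when $p$ is removed.

*The variable terms.* Put $f_x^*=\alpha_x+W$. If $x$ precedes its lock, Lemma 6(b) gives

$$f(x)=f_x^*-\sum_{p\text{ before }x}W_p.\tag{9}$$

The last sum is at most $W$, and it is zero unless some target is premature. If $x$ follows its lock, Lemma 6(c) and (6) give

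$$f(x)\ge f_x^*-\mu_x-2\Delta+\sum_{p\text{ after }x}W_p.\tag{10}$$

If $x$ follows all doors and all targets, then $f(x)=f_x^*-\mu_x$ exactly.

*Regular sequences.* Let $Z=Q_0+\sum_pA_p+\sum_xf_x^*$. In a regular sequence, all locks precede all targets, so every target sees the encoded assignment $z$. The last target has epoch $E$ and follows all doors. Therefore

$$Q+\sum_pf(p)+\sum_xf(x)=Z+\sum_p\Phi_p(z)-\sum_x\mu_xz_x .$$

This is at most $Z+\Theta$. By Lemma 5, it equals a constant plus $R\eta\operatorname{viol}(z)$.

*Other sequences.* The terms $\Delta$, $2\Delta$ and $\mu_x$ in (8) and (10) total at most $\Theta$. If some target is premature, its surplus $vW+\delta$ covers all losses in (9) and leaves $\delta$. If no target is premature, there are no losses in (9). In that case some target is not punctual, or some variable follows its lock and precedes a target. Then (8) or (10) again gives a surplus of at least $\delta$.

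In all cases the total is at least $Z+\delta-\Theta=Z+\Theta+1$. Doubling gives the claim. ∎

**Theorem 1.** *Fix $k$, $C$ and $\gamma>0$. Let $\varphi$ be a $k$-CNF formula on a sufficiently large number $v$ of variables, each occurring in at most $C$ clauses. In polynomial time one can construct a scene for a disc robot, in the model of Section 2, with these properties:*

1. *It has one exit, static obstacles, and $N=v^{O(1)}$ cells.*
2. *It has at most $(1+\gamma)v$ objects, which are disjoint translates of one rectangle.*
3. *Any removal sequence whose cost is within $1$ of optimal yields, in polynomial time, an assignment that satisfies the largest possible number of clauses of $\varphi$.*

*Proof.* Discard empty clauses, build the barred graph above, and apply Lemma 1 with $\omega=\eta$. A sequence within $1$ of optimal in the scene is within $\eta$ of optimal in the graph. Since $\eta<2$, Lemma 7 shows that it is regular. Since $\eta<2R\eta$, the assignment it encodes minimizes $\operatorname{viol}$. ∎

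**Theorem 2.** *Consider CRP in the model of Section 2, with a disc robot, one exit, static obstacles, and $n$ disjoint translates of a rectangle. Under SETH, for every $\varepsilon>0$, no algorithm finds a sequence within $1$ of optimal in time $(2-\varepsilon)^nN^{O(1)}$. Under ETH, no algorithm does so in time $2^{o(n)}N^{O(1)}$.*

*Proof.* Suppose an algorithm runs in time $c^nN^{O(1)}$, where $c>1$. Fix any $k$ and $\gamma>0$. Given a $k$-CNF formula, apply the sparsification lemma and then apply Theorem 1 to each resulting formula. This decides satisfiability in time

$$\big(2^\gamma c^{1+\gamma}\big)^v\,v^{O(1)}.$$

If $c<2$, we can choose $\gamma$, independently of $k$, so that $2^\gamma c^{1+\gamma}<2$. This contradicts SETH. A $2^{o(n)}N^{O(1)}$ algorithm allows every $c>1$. The base can then be made arbitrarily close to $1$, which contradicts ETH. ∎

**Corollary 1.** *Under SETH, for the scenes of Theorem 2 and every $\varepsilon>0$, no algorithm that is given $r\ge1$ finds a $(1+1/r)$-approximate sequence in time $(2-\varepsilon)^n(Nr)^{O(1)}$.*

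*Proof.* The optimal cost in Theorem 1 is bounded by a polynomial in $v$. Taking $r$ equal to this bound gives additive error at most $1$. ∎

**Corollary 2.** *Theorems 1 and 2 also hold for a point robot if the objects may be disjoint non-convex polygons in place of rectangles.*

The proof needs only a change to Lemma 1 and is given in the Appendix.

## 6 Conclusion and Discussion

Under SETH, the subset dynamic program of Tang and Yu has the best possible exponential base for clutter removal among static obstacles. This remains true with a single exit, identical convex objects and a two-dimensional configuration space. Planarity does not help because the removal order lets the same region be crossed in many different ways at different times.

The construction needs a maze of static obstacles, and its rectangles have polynomial length. It does not determine the best base for rooms without static obstacles or for objects of bounded size. Its relative cost gap is inverse polynomial, so it says nothing about constant-factor approximation.

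## Appendix: Realizing a Barred Graph as a Scene

*Proof of Lemma 1.* Throughout, "polynomial" refers to $|G|$, $L$ and $1/\omega$. Move the exit and each handle to the end of a new pendant edge of length $1$. For a handle, this edge replaces an initial piece of the bar. This adds $4n$ to the cost of every feasible sequence. Let $m_G$ be the resulting number of edges.

*Drawing the graph.* Make each crossing of a bar with an edge a vertex, and contract each bar to a point. Subdivide edges until the graph is simple. Every simple plane graph has a straight-line drawing with the same embedding on a grid of linear side length, computable in polynomial time. A prescribed outer vertex can be made the unique leftmost vertex [5]. Take such a drawing with the exit leftmost.

Around the contracted bars choose disjoint squares of one inverse-polynomial size, each meeting only the edges incident to its center. Inside each square, redraw the bar as a vertical segment, using the same length for all bars. Its pendant edge arrives at its upper end from above, and the other edges cross it horizontally. The edge ends have the same cyclic order around the segment as on the boundary of the square. They can therefore be reconnected by disjoint polygonal paths on a polynomially refined grid.

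*Adjusting the lengths.* Shrink the drawing until every edge is shorter than $1$. On each edge choose a box of inverse-polynomial size that meets nothing else and lies to the right of the exit. Choose these boxes to be disjoint. Inside its box, fold the edge back and forth until its length is within

$$\tau=\frac{\omega}{100\,n\,m_G}$$

of the prescribed length. Polynomially many folds suffice, with the depth of the last fold giving the fine adjustment. All coordinates can be kept on one grid of inverse-polynomial spacing.

Call the vertices, bends, crossings and bar ends *nodes*. They divide the drawing into a polynomial number $n_s$ of segments. The angles at nodes and the distances between disjoint segments are at least inverse polynomial.

*Building the scene.* Enlarge the drawing by a factor $\Gamma$ that makes all nodes integer points. A *corridor cell* is a cell that meets the $1$-neighborhood of an edge. The object for a bar is the column of cells immediately to the right of its segment, with the handle in the middle of its upper side. Every cell that is neither a corridor cell nor part of an object is a static obstacle. Let $\mathcal W$ be a bounding rectangle whose left side passes through the exit.

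The angles do not depend on $\Gamma$. So there is a polynomial radius $\rho\ge10$ such that the following holds for all $\Gamma$ above a polynomial threshold. The discs of radius $\rho$ around the nodes are disjoint, and each meets the $4$-neighborhoods of only its incident segments. Outside these discs, the $4$-neighborhoods of distinct segments are disjoint tubes. Choose such a polynomial $\Gamma$ with $\Gamma\ge100\,n\rho n_s/\omega$.

*Comparing distances.* Fix $S$ and $o$. Let $d$ and $d'$ be the values of $d_S(o)$ in the graph and in the scene. The robot can follow any open path of the drawing, stopping one unit above the handle vertex. Hence

$$d'\le\Gamma(d+m_G\tau).$$

Conversely, a disc of diameter $2$ does not fit in a slit of width $1$. The robot therefore always overlaps a corridor cell, and its center stays within distance $4$ of an edge. It moves from one node disc to another through the tubes of edges. It cannot pass a crossing with a present bar, because the bar cuts the $4$-neighborhood of the edge there. Every grasping position lies in the disc of the handle vertex.

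Thus the robot traverses all tubes of some open path from the exit to the handle, and

$$d'\ge\Gamma(d-m_G\tau)-2\rho n_s .$$

In particular, $d$ and $d'$ are finite together, and then $|d'/\Gamma-d|\le3\omega/(100n)$. A cost is a sum of $2n$ distances. So, after division by $\Gamma$, the cost of a sequence in the scene differs from its cost in the graph by at most $0.06\,\omega$. A sequence within $1$ of optimal in the scene is therefore within $1/\Gamma+0.12\,\omega<\omega$ of optimal in the graph. ∎

*Proof of Corollary 2.* A point robot can travel along the slit of a bar, so we make such travel too long to be useful. The crossings divide each bar into pieces. When adjusting the lengths, also fold every piece until it is longer than $2n(m_GL+1)+1$. This still takes polynomially many folds.

After enlarging, let the object be the union of the closed cells that meet the bar. Its interior contains the bar. Put the handle where the pendant edge first meets the object.

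The upper bound on $d'$ holds as before, so the optimal cost in the scene is at most $2n\Gamma(m_GL+1)$. A path that traverses all tubes of one piece of a bar is longer than this by at least $\Gamma-2\rho n_s>1$. No sequence within $1$ of optimal uses such a path. Every other path to a handle traverses the tubes of an open path of the graph, so the lower bound on $d'$ applies to it.

The guarantee of Lemma 1 on near-optimal sequences therefore holds for these non-convex objects. The proofs of Theorems 1 and 2 are otherwise unchanged. ∎
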